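# THE LEAST MEMBRANE WITH A PRESCRIBED CONTACT SET OVER A SHALLOW RIGID OR ELASTIC OBSTACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The packaging problem asks for a membrane of least area which touches an obstacle on a prescribed compact set $K$. We study it in $\mathbb R^n$, $n\ge2$, under a positive load, with all bounded open sets as competitors. If $\partial K$, the load and the obstacle are analytic and the obstacle is sufficiently shallow, we solve it exactly. The minimizer is unique up to null sets, touches the obstacle precisely on $K$, and is obtained from a Cauchy problem on $\partial K$. The depth threshold does not depend on the compliance $k\ge0$ of the obstacle. In the same setting we prove a stability estimate and show that a small compliance saves an area of order $\sqrt k$. For smooth data the construction is optimal up to any power of the layer thickness. An example shows that the restriction on the depth cannot be dropped.

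**AMS subject classification.** 49Q10, 49J40, 35R35

**Key Words.** Packaging problem, implicit complementarity problems, optimum shape design, calibrations.

## Introduction

The packaging problem was posed for a rigid obstacle in [6] and [9]. Kočvara and Outrata [10] replaced the obstacle by an elastic one, so that the state solves an implicit complementarity problem (ICP). They computed shapes in a class of domains with one moving side and observed that the elastic and rigid results differ considerably. Related design problems for free boundaries are treated in [5]. We know of no work which identifies a global minimizer outside symmetric configurations.

We ask the following question. *If a membrane touches the obstacle exactly where it is required to, is it the smallest possible one?* For analytic data such a "tight" membrane can be produced by the Cauchy–Kovalevskaya theorem, which is a classical source of solutions to obstacle problems. Its optimality is another matter. Admissible domains need not contain it, they may have any topology, and the problem is not convex. We show that for analytic data the answer is affirmative when the obstacle is shallow, uniformly in the compliance, and can be negative when it is deep.

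The formal optimality condition couples the state $w$ and an adjoint state $p$ through $|\nabla w||\nabla p|=1$ on the unknown boundary. Conditions of this kind appear in [1]. Their regularity theory, in which the quotient of the two states plays a central role, is developed in [11] and surveyed in [13]. We use the quotient to build a test function for the state of an arbitrary competitor. This bounds the area from below by a weighted functional of the type introduced in [3], which we calibrate in the spirit of [2].

Section 1 contains the formulation and a uniform estimate inside $K$. The tight domain and its adjoint state are constructed in Section 2. Section 3 proves the main result, Theorem 3.1. In Section 4 we compute the optimal area and give the counterexample.

## 1 Problem formulation and preliminaries

We write $|\cdot|$ for volume or surface area, $K^c=\mathbb R^n\setminus K$, and $\ominus$ for the symmetric difference. Functions in $H^1_0(\Omega)$ are extended by zero. We always assume that $n\ge2$ and

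**(A1)** $K$ is the closure of a bounded open set and has a $C^\infty$ boundary $\Gamma$. The functions $b,\psi\in C^\infty(\mathbb R^n)$ have positive infima, and $b,\psi,\nabla\psi,\nabla^2\psi$ are bounded.

The exact results require in addition

**(A2)** $\Gamma$ is real analytic, and $b,\psi$ are real analytic near $K$.

We denote by $\nu$ the outer normal of $K$. Near $\Gamma$ we use the coordinates $x=\xi+s\nu(\xi)$, $\xi\in\Gamma$.

Let $h>0$ and $k\ge0$. A membrane occupying a bounded open set $\Omega$ carries the load $b$ over an obstacle at depth $h\psi$. Its downward deflection $v\in H^1_0(\Omega)$ solves the ICP of [10]:
$$\lambda:=\Delta v+b\ge0,\qquad v\le h\psi+k\lambda,\qquad \lambda(h\psi+k\lambda-v)=0\quad\text{in }\Omega .$$
For $k=0$ this is the usual obstacle problem. For $k>0$ it means
$$-\Delta v+k^{-1}(v-h\psi)_+=b. \tag{1.1}$$
Dividing by $h$, we see that a shallow obstacle is equivalent to a large load.

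The contact set is $\{v\ge h\psi\}$. We call $\Omega$ *admissible* if $v\ge h\psi$ a.e. on $K$, and consider the problem
$$m(h,k):=\inf\{|\Omega| : \Omega\text{ admissible}\}. \tag{1.2}$$

We use the following standard facts. The state is unique and nonnegative, dominates every subsolution, and lies in $H^2_{loc}(\Omega)$. As $b>0$, it follows that $\Omega=\{v>0\}$ up to a null set. Moreover, any $f\in H^1(\mathbb R^n)$ with $|f|\le \mathrm{const}\cdot v$ belongs to $H^1_0(\Omega)$.

From now on $h$ is small, so that $\beta:=b+h\Delta\psi\ge\frac12\inf b$. Put
$$\varepsilon=\min\{1,\sqrt k\},\qquad \alpha=\varepsilon+\sqrt h,\qquad \delta=h/\alpha .$$
Then $\delta\le\sqrt h\le\alpha\le2$. These are the scales of the slope ($\alpha$) and the thickness ($\delta$) of the free part of the membrane. The positive constants $c,C$, those in $O(\cdot)$, and the required smallness of $h$ never depend on $k$ or $\Omega$.

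**Definition 1.1** *A family of functions indexed by $(h,k)$, defined on $\Gamma$ or on a fixed collar of $\Gamma$, is* tame *if in a fixed finite atlas each of its derivatives is uniformly bounded. Under (A2) we require also uniformly bounded holomorphic extensions to a fixed complex neighbourhood.*

The letter $e$ stands for a tame family, not always the same one. After shrinking the neighbourhood, tameness is preserved by sums, products, derivatives and compositions, and by reciprocals and square roots of families bounded below by $c$. It is also preserved by the implicit function theorem with a uniformly invertible derivative and, under (A2), by the linear Cauchy–Kovalevskaya theorem.

For $k>0$ let
$$-\Delta z+z/k=\beta\ \text{ in }K,\qquad z=0\ \text{ on }\Gamma,\qquad a:=-\partial_\nu z. \tag{1.3}$$
For $k=0$ put $z=0$ and $a=0$. Note that $z\ge0$.

**Proposition 1.1** *For $k>0$ the family $a/\varepsilon$ is tame and $a\ge c\varepsilon$. For $k\le1$ one has $a=\beta\sqrt k+O(k)$.*

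**Proof.** On $K$ use the scaled Hölder norms
$$\|f\|_0=\sup|f|+\varepsilon^{1/2}[f]_{1/2},\qquad \|f\|_2=\varepsilon^{-2}\|f\|_0+\varepsilon^{-1}\|\nabla f\|_0+\|\nabla^2f\|_0 .$$
If $f=0$ on $\Gamma$, the maximum principle gives $\sup|f|\le C\varepsilon^2\sup|(-\Delta+1/k)f|$. Schauder estimates [8, Ch. 6] on balls of radius $\varepsilon$ then give
$$\|f\|_2\le C\|(-\Delta+1/k)f\|_0. \tag{1.4}$$

Let $k\le1$ and $\tilde z=k\beta(1-\chi\exp(s/\sqrt k))$, where $\chi$ is a fixed cut-off equal to 1 near $\Gamma$. Differentiation shows that $\|(-\Delta+1/k)\tilde z-\beta\|_0\le C\sqrt k$. Applying (1.4) to $z-\tilde z$ yields $a=\beta\sqrt k+O(k)$. Hence $a\ge c\varepsilon$ for $k$ below some $k_1>0$. For $k\ge k_1$ we compare $z$ with the solution for $k=k_1$, $\beta\equiv1$, and use Hopf's lemma.

For tameness we use the parameter trick of [4]. Let $-\Delta q=1$ in $K$, $q=0$ on $\Gamma$. This function is smooth up to $\Gamma$, analytic there under (A2) by [12], and $\nabla q\ne0$ on $\Gamma$. The fields $(\partial_iq)\partial_j-(\partial_jq)\partial_i$ are tangent to $\Gamma$ and span its tangent spaces. Choose $n-1$ of them, $X_i$, forming a basis at $\xi_0\in\Gamma$. The time-one flow $\Phi_\tau$ of $\sum\tau_iX_i$ maps $K$ onto itself, and $\tau\mapsto\Phi_\tau(\xi_0)$ is a chart of $\Gamma$.

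The function $z_\tau=z\circ\Phi_\tau$ vanishes on $\Gamma$ and solves $(-\Delta_\tau+1/k)z_\tau=\beta\circ\Phi_\tau$, where $\Delta_0=\Delta$. As an operator from $\|\cdot\|_2$ to $\|\cdot\|_0$, $\Delta_\tau$ is smooth in $\tau$, and holomorphic under (A2), with bounds independent of $k$. By (1.4) and a Neumann series, the same holds for $z_\tau$ in the norm $\|\cdot\|_2$ on a fixed neighbourhood of $\tau=0$. Finally, $a(\Phi_\tau(\xi_0))$ is a linear expression in $\nabla z_\tau(\xi_0)$ with fixed smooth (respectively analytic) coefficients, and $\|\nabla z_\tau\|_0\le\varepsilon\|z_\tau\|_2$. □

## 2 The tight domain and its adjoint state

Consider near $\Gamma$ the Cauchy problem
$$\Delta U=\beta,\qquad U=0,\quad \partial_\nu U=a\ \text{ on }\Gamma. \tag{2.1}$$

Under (A2), let $U$ be its solution and put $\omega=0$.

Under (A1) alone, fix an integer $\ell\ge2$, on which constants may depend, and put $\omega=\delta^\ell$. Let $U$ be the Taylor polynomial in $s$ of degree $\ell+1$ of the formal solution, minus $C_0s^{\ell+2}$. For large $C_0$, the function $\beta-\Delta U=s^\ell e$ is nonnegative for small $s\ge0$.

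In both cases $U$ is tame, and
$$U=as+\tfrac12\beta s^2+\varepsilon s^2e+s^3e .$$
In particular, $U>0$ on a fixed outer collar. Define $w=h\psi+z$ in $K$ and $w=h\psi-U$ in the outer collar. This function is $C^1$ across $\Gamma$. On $\Gamma$ put
$$A_0=\sqrt{a^2+2hb\psi},\qquad d_0=\frac{A_0-a}{b}=\frac{2h\psi}{A_0+a}.$$
By Proposition 1.1, $A_0/\alpha$ and $d_0/\delta$ are tame and bounded below by $c$.

**Proposition 2.1** *The first positive zero of $w(\xi,\cdot)$ is $D=d_0(1+\delta e)$, and there $|\nabla w|=A_0(1+\delta e)$. The domain*
$$\Omega^*=K\cup S,\qquad S=\{0<s<D(\xi)\},$$
*is admissible. Under (A2) its state is $w$ and its contact set is exactly $K$.*

**Proof.** With coefficients evaluated at $\xi$,
$$w=h\psi-as-\tfrac12bs^2+hse+\varepsilon s^2e+s^3e. \tag{2.2}$$
For $s=d_0\sigma$, $|\sigma|\le2$, this becomes
$$\frac wh=\psi-\frac{ad_0}h\sigma-\frac{bd_0^2}{2h}\sigma^2+\delta e .$$
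The quadratic polynomial is concave, equals $\psi$ at $\sigma=0$, and vanishes at $\sigma=1$ with slope $-A_0d_0/h\le-c$. The implicit function theorem gives $D$. Differentiating (2.2) gives the gradient.

The function $w$ solves the state problem in $K$. In $S$ we have $w<h\psi$ and $-\Delta w\le b$, with equality under (A2). Thus $w\in H^1_0(\Omega^*)$ is a subsolution, and under (A2) it is the solution. □

Let $\Sigma=\partial\Omega^*$, let $N$ be its outer normal, and put $A=|\nabla w|$ on $\Sigma$. We pass to the coordinates
$$x=\eta+rN(\eta),\qquad \eta\in\Sigma,\quad |r|\le r_0,$$
with $r_0$ small and fixed. Since $N=\nu+\delta e$, this change of coordinates is tame, and $S=\{-d(\eta)<r<0\}$ with $d=d_0(1+\delta e)$. Put $\theta=b(\eta)d/A$. The definitions of $A_0$ and $d_0$ give
$$0<\theta\le1+C\delta,\qquad \frac{h\psi(\eta)}{Ad}=1-\frac\theta2+O(\delta),\qquad 2A-bd=(A_0+a)(1+O(\delta)). \tag{2.3}$$

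The *adjoint state* $p$ is defined by a second Cauchy problem:
$$\Delta p=0,\qquad p=0,\quad \partial_rp=-1/A\ \text{ on }\Sigma .$$
Under (A1) alone we take the Taylor polynomial in $r$ of degree $\ell+1$ instead. In both cases $\alpha p$ is tame. On $\Sigma$ we have $\partial_r^2w=\Delta w+A\Delta r=-b+\alpha e$. Hence, with $b=b(\eta)$,
$$p=-\frac rA(1+re),\qquad w=-r\Big(A+\frac{br}2+\alpha re+r^2e\Big). \tag{2.4}$$
The quotient therefore extends across $\Sigma$:
$$\frac wp=A^2+\frac{Abr}{2}+\alpha^2re+\alpha r^2e. \tag{2.5}$$

On the closure of $K^c$ define
$$\gamma=\chi\,\frac wp+(1-\chi)\alpha,\qquad P=\frac{h\psi}\gamma .$$
Here $\chi=\chi(r)$ is a fixed cut-off, equal to 1 for $r\le r_0/2$ and to 0 for $r\ge r_0$ and outside the collar. Note that $P=p$ on $\Gamma$, and that
$$|\Delta w+b|+|\gamma\Delta p|\le C\omega\quad\text{in }S. \tag{2.6}$$

**Proposition 2.2** *Let $\varrho=\min\{1,\operatorname{dist}(x,K)\}$. In $K^c$ one has*
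$$\gamma+|\nabla\gamma|+|\nabla^2\gamma|\le C\alpha,\qquad \gamma\ge c\alpha(\alpha+\varrho),\qquad P\le C\delta/\alpha .$$
*Outside $\Omega^*$ one has $bP\le3/5$.*

**Proof.** The first bound follows from (2.5). For $-d\le r\le r_0$, (2.3) gives $A+br/2\ge c(\alpha+|r|)$. Thus
$$w/p=A(A+br/2)(1+O(|r|)). \tag{2.7}$$
For small $r_0$ this yields the second bound, and hence the third.

For $0\le r\le r_0/2$ we have $\gamma\ge A^2(1-Cr_0)$ and $hb(x)\psi(x)\le\frac12A^2(1+Cr_0+C\delta)$. So $bP\le3/5$ there if $r_0$ and $h$ are small. Farther out, $\gamma\ge c\alpha$ and $P\le C\delta$. □

For $k>0$ let $\hat P$ solve $-\Delta\hat P+\hat P/k=0$ in $K$, $\hat P=p$ on $\Gamma$. Put
$$\mu=\partial_\nu\hat P-\partial_\nu P\quad\text{on }\Gamma .$$

**Proposition 2.3** *There is $k_0>0$ such that, for small $h$:*

*(i) if $0<k\le k_0$, then $P/k-\Delta P\ge0$ in $K^c$ and $\mu\ge0$;*

*(ii) if $k>k_0$, then $P/k-\Delta P\ge-C\delta$ and $|\nabla P|\le C\delta$ in $K^c$, and $\mu\ge-C\delta$.*

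**Proof.** By (2.4), the restriction of $(\alpha/\delta)p$ to $\Gamma$ is tame and bounded below by $c$. The function $\hat P$ is nonnegative, hence subharmonic, so it lies below the harmonic extension of its boundary values. Therefore
$$\partial_\nu\hat P\ge-C\delta/\alpha. \tag{2.8}$$

(i) Here $\alpha$ is as small as we wish. On $\Gamma$ we have $\partial_\nu\gamma=Ab/2+O(\alpha^2)$ and $\gamma\le C\alpha^2$. Thus $-\partial_\nu P\ge P(c/\alpha-C)$, and (2.8) gives $\mu\ge0$.

By Proposition 2.2,
$$\frac{\Delta P}P\le2\frac{|\nabla\gamma|^2}{\gamma^2}+\frac C\alpha .$$
Where $\varrho\ge\sqrt\alpha$, the first term is at most $C/\alpha$. Where $\varrho\le\sqrt\alpha$, relations (2.5), (2.7), (2.3) and Proposition 1.1 give
$$\frac{|\nabla\gamma|}\gamma\le\frac{(1+C\sqrt\alpha)\,b}{2A+br}\le\frac{(1+C\sqrt\alpha)\,b}{2a}\le\frac{1+C\sqrt\alpha}{2\sqrt k}.$$
As $k\le\alpha^2$, we obtain everywhere $\Delta P/P\le(\frac12+C\sqrt\alpha)/k\le1/k$.

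(ii) Now $\alpha\ge c$ and $\gamma\ge c$. Hence $P$ and its first two derivatives are $O(h)=O(\delta)$, and it remains to use (2.8). □

## 3 Global optimality

Let $\Omega$ be admissible, with state $v$. Put
$$\zeta=(v-h\psi)_+,\qquad E=\{\zeta>0\}\setminus K .$$
Our test function is
$$f=\frac{\min\{v,h\psi\}}{\gamma}\quad\text{in }K^c .$$
Thus $0\le f\le P$, and $f=P$ on $E$. By admissibility, $f=p$ on $\Gamma$. Put $Z=f-p$ in $S$ and $\Pi=1-bf-\frac12f^2\Delta\gamma$. Define
$$\mathcal I=\int_S\Big(\gamma|\nabla Z|^2-\tfrac12Z^2\Delta\gamma-1_{\{f=0\}}\Big)-2\int_\Sigma Af+\int_{\mathbb R^n\setminus\Omega^*}\Big(\gamma|\nabla f|^2+1_{\{f>0\}}\Pi\Big),$$
$$\mathcal R=\int_{K^c}\zeta\,(P/k-\Delta P)+\int_\Gamma\mu\zeta ,$$
with $\mathcal R=0$ if $k=0$.

**Proposition 3.1** *One has $|\Omega|-|\Omega^*|\ge\mathcal I+\mathcal R-C\delta\omega$.*

**Proof.** We first show that
$$\int_{K^c}\big(\nabla(\gamma f)\cdot\nabla f-bf\big)+\mathcal R\le-\int_\Gamma p\,\partial_\nu w. \tag{3.1}$$

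Let $k>0$ and extend $f$ to $K$ by $\hat P$. Then $0\le f\le\mathrm{const}\cdot v$, so we may test (1.1) with $f$. In $K$ we have $v=w+(\zeta-z)$. By Green's formula, the contribution of $K$ is
$$\int_\Gamma p\,\partial_\nu w+\int_\Gamma\zeta\,\partial_\nu\hat P .$$
In $K^c$ we have $v=\gamma f+\zeta$. The terms containing $\zeta$ give
$$\int_{K^c}(\nabla\zeta\cdot\nabla P+\zeta P/k)=\int_{K^c}\zeta(P/k-\Delta P)-\int_\Gamma\zeta\,\partial_\nu P .$$
This proves (3.1) with equality.

Let $k=0$. Then $v=w=h\psi$ in $K$, and $\int\nabla v\cdot\nabla f\le\int bf$ for every smooth nonnegative extension of $f$ to $K$. The contribution of $K$ is $\int_\Gamma p\,\partial_\nu w-\int_K\beta f$. Letting $\int_Kf\to0$ gives (3.1).

By (2.6), and since $|S|\le C\delta$ and $0\le p\le C$ in $S$,
$$\int_S\big(\nabla(\gamma p)\cdot\nabla p-bp\big)=-\int_\Gamma p\,\partial_\nu w+O(\delta\omega). \tag{3.2}$$
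Write $\nabla(\gamma f)\cdot\nabla f=\gamma|\nabla f|^2+\frac12\nabla\gamma\cdot\nabla(f^2)$, do the same for $p$, and integrate by parts. The resulting terms on $\Gamma$ coincide. Subtracting (3.2) from (3.1), we get
$$\int_{K^c}\big(\gamma|\nabla f|^2-\tfrac12f^2\Delta\gamma-bf\big)-\int_S\big(\gamma|\nabla p|^2-\tfrac12p^2\Delta\gamma-bp\big)+\mathcal R\le C\delta\omega. \tag{3.3}$$

In $S$ substitute $f=p+Z$. Recall that $Z=0$ on $\Gamma$, while $Z=f$ and $\gamma\partial_rp=-A$ on $\Sigma$. The part linear in $Z$ is therefore
$$\int_S\big(2\gamma\nabla p\cdot\nabla Z-pZ\Delta\gamma-bZ\big)=-2\int_\Sigma Af-\int_S(\Delta w+b+\gamma\Delta p)Z .$$
The last integral is $O(\delta\omega)$. Finally,
$$|\Omega|-|\Omega^*|=|\{f>0\}\setminus\Omega^*|-|S\cap\{f=0\}| .$$
Combining this identity with (3.3) gives the assertion. □

The next statement is the calibration. It uses only the bounds $0\le f\le P$, the boundary value of $f$, and the equality $f=P$ on $E$.

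**Proposition 3.2** *For small $h$,*
$$\mathcal I\ge c\int_{\Omega\ominus\Omega^*}\min\Big\{1,\frac{\operatorname{dist}(x,\Sigma)}\delta\Big\}\,dx. \tag{3.4}$$
*If $k>k_0$, the term $c|E|$ may be added on the right.*

**Proof.** By Proposition 2.2, $\Pi\ge2/5-C\delta\ge1/3$ outside $\Omega^*$. This settles the part of $\mathbb R^n\setminus\Omega^*$ beyond the layer $-d<r<100d$.

Within this layer we discard the tangential derivatives of $Z$ and $f$ and argue on each normal line. For a.e. $\eta\in\Sigma$ put $r=yd$ and
$$F(y)=\frac Ad\,f\quad(-1\le y\le100),\qquad G(y)=\frac Ad\,Z\quad(-1\le y\le0).$$
These are $H^1$ functions with $G(-1)=0$ and $G(0)=F(0)$.

Let $J\,d\eta\,dr$ be the volume element and let $u=J\gamma/A^2$. By (2.3), (2.7) and Proposition 2.2,
$$J=1+O(\delta|y|),\qquad u=1+\frac{\theta y}2+O(\delta|y|),\qquad \frac{d^2}{A^2}\Delta\gamma=O(\delta),$$
$$0\le F\le\frac AdP=\frac{1-\theta/2}{1+\theta y/2}+O(\delta). \tag{3.5}$$
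The contribution of the layer to $\mathcal I$ is at least $\int_\Sigma I(\eta)\,d(\eta)\,d\eta$, where
$$I=\int_{-1}^0\big(uG'^2-C\delta G^2-J1_{\{F=0\}}\big)dy-2F(0)+\int_0^{100}\big(uF'^2+J\Pi1_{\{F>0\}}\big)dy .$$

Introduce
$$T=\frac85+\frac{21}{20}y-\frac{y^2}2\quad(-1\le y\le0),\qquad W=\Big(1-\frac y{100}\Big)\Big(2F-\frac58F^2\Big)\quad(0\le y\le100).$$
Note that $1/20\le T\le8/5$, and
$$\int_{-1}^0(G^2/T)'\,dy+\int_0^{100}(-W')\,dy=\tfrac58F(0)^2+W(0)=2F(0).$$
Consequently,
$$I=\int_{-1}^0\big(\Lambda_--J1_{\{F=0\}}\big)dy+\int_0^{100}\Lambda_+\,dy,$$
where
$$\Lambda_-=uG'^2-C\delta G^2-(G^2/T)',\qquad \Lambda_+=uF'^2+J\Pi1_{\{F>0\}}+W' .$$
We estimate the two integrands pointwise.

*The interval $[-1,0]$.* Completing the square,
$$\Lambda_-=u\Big(G'-\frac G{uT}\Big)^2+\Big(\frac{T'-1/u}{T^2}-C\delta\Big)G^2 .$$
Here $u\ge1+y/2-C\delta|y|$. Since $(1+y/2)^{-1}\le1-y$ on this interval, we have $T'-1/u\ge1/20-C\delta$. For small $\delta$ it follows that
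$$\Lambda_-\ge c(G'^2+G^2)\qquad\text{and}\qquad \Lambda_-\ge uG'^2-2GG'/T. \tag{3.6}$$

Almost everywhere on $\{F=0\}$, (2.4) gives $G=y(1+O(\delta|y|))$ and $G'=1+O(\delta|y|)$. There the second inequality in (3.6) yields
$$\Lambda_--J\ge-\tfrac12|y|+\tfrac54|y|-C\delta|y|\ge\tfrac12|y| .$$

If $k>k_0$, then a.e. on $E$ we have $F>0$ and $G'=A\,\partial_r(P-p)=1+O(\delta)$, by Proposition 2.3(ii). Hence $\Lambda_-\ge c$ there.

*The interval $[0,100]$.* Almost everywhere on $\{F=0\}$ we have $\Lambda_+=0$. Suppose that $F>0$, and write $t=1-y/100$. For small $\delta$,
$$u\ge t,\qquad J\Pi\ge1-\theta F-C\delta(F+y),\qquad W'\ge2t\big(1-\tfrac58F\big)F'-\tfrac1{50}F .$$
Since $uF'^2+2t(1-\frac58F)F'\ge-t(1-\frac58F)^2$, we obtain
$$\Lambda_+\ge F\Big(\frac54-\frac{25}{64}F-\theta-\frac1{50}-C\delta\Big)+y\Big(\frac{(1-\frac58F)^2}{100}-C\delta\Big).$$
By (3.5), $F\le1-\theta/2+C\delta$. Together with (2.3), this gives
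$$\frac54-\frac{25}{64}F-\theta\ge\frac{55}{64}-\frac{103}{128}\theta-C\delta\ge\frac7{128}-C\delta .$$
As $7/128>1/50$, we conclude that $\Lambda_+\ge c(F+y)$. On $E$ the upper bound in (3.5) is attained, so $F\ge c$ and $\Lambda_+\ge c$ there.

Up to a null set, $\Omega\ominus\Omega^*$ consists of $S\cap\{f=0\}$ and $\{f>0\}\setminus\Omega^*$. Integration over $\Sigma$ completes the proof. □

For $k>k_0$ the term $\mathcal R$ has no definite sign. It is controlled by the superfluous contact set $E$.

**Proposition 3.3** *If $k>0$ and $|\Omega|\le|K|+1$, then*
$$Q:=\int_\Gamma\zeta+\int_{K^c}\zeta\le C|E| .$$

**Proof.** Extend $z$ by zero and put $g=\zeta-z\in H^1_0(\Omega)$. Wherever $g\neq0$ we have $v=h\psi+\zeta$. Testing (1.1) with $g$ therefore gives
$$\int(\nabla\zeta\cdot\nabla g+\zeta g/k)=\int\beta g .$$
Subtracting (1.3) tested with $g$, we get
$$\int\big(|\nabla g|^2+g^2/k\big)=\int_\Gamma a\zeta+\int_{K^c}\beta\zeta\le CQ .$$
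Now use the trace inequality in $W^{1,1}(K^c)$ and the Poincaré inequality for sets of bounded measure:
$$Q\le C\int_E(|\nabla g|+|g|)\le C|E|^{1/2}\|\nabla g\|_{L^2}\le C|E|^{1/2}Q^{1/2}.\qquad\square$$

**Theorem 3.1** *Assume (A1). There is $h_0>0$ such that the following holds for all $0<h\le h_0$, all $k\ge0$ and every admissible $\Omega$. Write $M=|\Omega\ominus\Omega^*|$.*

*(a) Under (A2),*
$$|\Omega|-|\Omega^*|\ge c\,\frac{M^2}{M+\delta}.$$
*In particular, the domain $\Omega^*$ determined by (1.3) and (2.1) is, up to null sets, the unique solution of (1.2). Its boundary is analytic and its contact set is exactly $K$.*

*(b) Under (A1) alone, the admissible domain $\Omega^*$ of order $\ell\ge2$ satisfies*
$$|\Omega|-|\Omega^*|\ge c\,\frac{M^2}{M+\delta}-C\delta^{\ell+1},$$
*where $h_0,c,C$ may depend on $\ell$. In particular, $m(h,k)=|\Omega^*|+O(\delta^{\ell+1})$.*

**Proof.** If $|\Omega|>|K|+1$, both estimates follow from $M\le|\Omega|-|\Omega^*|+2|S|$ and $|S|\le C\delta$. So let $|\Omega|\le|K|+1$.

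For $k\le k_0$ we have $\mathcal R\ge0$ by Proposition 2.3(i). For $k>k_0$, Propositions 2.3(ii) and 3.3 give $\mathcal R\ge-C\delta|E|$. For small $h$ this is absorbed by the term $c|E|$ in Proposition 3.2. Thus, by Proposition 3.1, $|\Omega|-|\Omega^*|+C\delta\omega$ is at least the right-hand side of (3.4).

For $t\le1$ the set $\{\operatorname{dist}(x,\Sigma)<t\delta\}$ has measure at most $C_1t\delta$. Choosing $t=\min\{1,M/(2C_1\delta)\}$, we see that the integral in (3.4) is at least $tM/2\ge cM^2/(M+\delta)$. The remaining assertions follow from Proposition 2.1. □

**Remark.** The domain $\Omega^*$ is least in measure but not by inclusion. For $k>0$, a large ball has $v>h\psi$ on $K$. Since points have zero capacity, it stays admissible when a sufficiently small hole is cut in $S$.

## 4 Applications

### 4.1 The optimal area and the gain from elasticity

**Corollary 4.1** *Assume (A1). As $h\to0$, uniformly in $k\ge0$,*
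$$m(h,k)=|K|+\big(1+O(\sqrt h)\big)\int_\Gamma\frac{\sqrt{a^2+2hb\psi}-a}{b}.$$
*If $b=\psi=1$ and $k\le1$, then*
$$m(h,k)=|K|+|\Gamma|\big(\sqrt{k+2h}-\sqrt k\big)\big(1+O(\sqrt h+\sqrt k)\big),$$
$$m(h,0)=|K|+\sqrt{2h}\,|\Gamma|+\frac{4h}3\int_\Gamma H+O(h^{3/2}),$$
*where $H=\Delta s$ is the sum of the principal curvatures of $\Gamma$.*

**Proof.** The volume element near $\Gamma$ is $(1+Hs+O(s^2))\,d\xi\,ds$. The first formula thus follows from Theorem 3.1(b) and $D=d_0(1+O(\delta))$. The second follows from the first and Proposition 1.1. For the third, (2.1) gives $U=s^2/2-Hs^3/6+O(s^4)$, whence $D=\sqrt{2h}+Hh/3+O(h^{3/2})$. It remains to integrate $D+HD^2/2$ over $\Gamma$. □

The optimal area is singular at the rigid limit, in qualitative agreement with the observation in [10].

**Corollary 4.2** *Assume (A1), (A2) and fix $h\le h_0$. Then*
$$\lim_{k\downarrow0}\frac{m(h,0)-m(h,k)}{\sqrt k}=c_h,\qquad\text{where }c_h=|\Gamma|\big(1+O(\sqrt h)\big).$$

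**Proof.** We indicate the dependence on $k$ by a superscript. By Proposition 1.1, the harmonic functions $(U^k-U^0)/\sqrt k$, $0<k\le1$, form a tame family whose Cauchy data tend to $(0,\beta)$. By Montel's theorem and uniqueness for the Cauchy problem, they converge in $C^1$ on a fixed collar to the harmonic function $V$ with these data.

Thus $w^k=w^0-\sqrt k\,V+o(\sqrt k)$ in $C^1$ near the regular zero set $\Sigma^0$ of $w^0$. By Theorem 3.1(a), the limit exists and equals $\int_{\Sigma^0}V/|\nabla w^0|$. On $\Sigma^0$, both $V$ and $|\nabla w^0|$ equal $bd_0(1+O(\sqrt h))$. □

To leading order, the saving is therefore the perimeter of $K$ times $\sqrt k$, whatever the load and the profile of the obstacle.

### 4.2 A tight membrane which is not optimal

**Example.** Let $n=2$, $b=\psi=1$ and $k=0$. In the elliptic coordinates $x_1+ix_2=\cosh(\rho+i\varphi)$, let $K=\{\rho\le\rho_0\}$ with $\rho_0>0$. The solution of (2.1) is
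$$8U=\cosh2\rho-\cosh2\rho_0-2(\rho-\rho_0)\sinh2\rho_0+\big(1-\cosh2(\rho-\rho_0)\big)\cos2\varphi .$$
It exists in all of $K^c$. It increases with $\rho$, because
$$4\,\partial_\rho U\ge\sinh2\rho-\sinh2\rho_0-\sinh2(\rho-\rho_0)>0 .$$
Hence $K\cup\{U<h\}$ has contact set exactly $K$ for *every* $h>0$. By Theorem 3.1 it is the unique optimal membrane for small $h$.

Put $\kappa=\exp(-2\rho_0)$. At infinity,
$$U=\tfrac14\big((1-\kappa)x_1^2+(1+\kappa)x_2^2\big)+o(|x|^2).$$
The area of the tight membrane is thus $4\pi h(1-\kappa^2)^{-1/2}+o(h)$ as $h\to\infty$.

On the other hand, let $K$ lie in the centred disc of radius $R_0$, and define $R>R_0$ by
$$\tfrac14(R^2-R_0^2)-\tfrac12R_0^2\log(R/R_0)=h .$$
The disc of radius $R$ has the smaller disc as its contact set, so it is admissible. Its area is $4\pi h+O(\log h)$. For large $h$ the tight membrane is therefore not optimal. □

## Conclusion

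For analytic data and a shallow obstacle, the packaging problem reduces to one linear Dirichlet problem in $K$ and one linear Cauchy problem outside it. Neither holes nor additional contact can improve on the result, for any compliance. This provides test problems with a certified global solution for numerical methods such as those of [7, 10].

The threshold $h_0$ is not explicit, and we do not know at which depth the tight membrane ceases to be optimal. Sets with corners and partly fixed outer boundaries, as in the numerical example of [10], are not covered.
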